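# Bias In, Bias Forever? A Sharp Threshold for Residual Unfairness Under Fair Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier adjusted for equal opportunity on data censored by a prejudiced policy can remain unfair on the population it serves (Kallus & Zhou, 2018). Once deployed, that classifier does the censoring, its records join the training data, and the adjustment is repeated. We determine when this loop removes the inherited prejudice. Suppose that a fraction $\alpha_n$ of rejected applicants is approved at random in round $n$. We prove that a group can be disadvantaged forever if and only if $\sum_n\alpha_n/n<\infty$. When the series diverges, the naive adjustment ends every permanent disadvantage, with no reweighting, no benchmark data, and no ignorability or overlap assumption on the historical policy. When it converges, as it does for every polynomially decaying exploration rate, prejudice can survive infinitely many exact adjustments and infinitely many randomized labels. Versions of both conclusions hold for arbitrary weightings of past data and in finite samples.

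## 1. Introduction

Institutions that automate decisions usually learn outcomes only for the people they select. Kallus & Zhou (2018) showed that such censoring can defeat fairness adjustment: a classifier that equalizes true positive rates on the records may still disadvantage the group that the historical policy treated harshly. They called this *residual unfairness*.

Their analysis covers one adjustment, but the motivating applications involve many:

1. A lender refits its cutoffs on a loan book that consists more and more of its own model's approvals.
2. A child welfare agency recalibrates a screening tool on the cases the tool screened in.
3. A police department revises a targeting rule using the stops the rule produced.

In each case the prejudiced records become a vanishing fraction of the data. If their influence vanishes too, residual unfairness is a temporary cost. If it does not, fair machine learning can preserve an injustice indefinitely. We find the boundary between these outcomes. Our contributions are the following.

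- We show that permanent disadvantage is possible exactly when $\sum_n\alpha_n/n<\infty$. This holds for any number of groups, whether the institution minimizes training loss or fills a fixed capacity.
- When the series diverges, we prove self-correction for every sequence of equal opportunity threshold classifiers, including adversarial ones. All disparities vanish under a capacity constraint, or whenever one group's true positive rate stays bounded above $1/2$ by a positive margin. The constant $1/2$ is sharp.
- When it converges, we show that historical benefit of the doubt is nearly conserved. For two groups at fixed capacity, this turns the one-step conclusions of Kallus & Zhou into permanent ones.
- We bound the speed of correction from both sides and treat applicants who arrive one at a time.

## 2. Problem Setting

Applicants $(X,A,Y)$ come from a fixed target population. The protected class is $A\in[m]$ with $m\ge2$, the favorable label is $Y=1$, and $\pi_a=\mathbb P(A=a,Y=1)>0$. A fixed score $\hat R$ orders the applicants, and $Y$ is recorded only upon approval.

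Let $F_a$ be the target CDF of $\hat R$ given $Y=1,A=a$, assumed continuous. The *rank* $U=1-F_A(\hat R)$ is uniform on $[0,1]$ among the positives of each group. We identify a threshold classifier with $t\in[0,1]^m$, where $\hat Y=\mathbb I[U\le t_A]$. Thus $t_a$ is its true positive rate on the target population. Ranks are only coordinates for the analysis, and the institution need not know $F_a$.

The historical policy $Z$ produces the *legacy* data, described by
$$e_{a,0}(u)=\mathbb P(Z=1\mid U=u,Y=1,A=a).$$
This may be any measurable function into $[0,1]$ with positive integral, so $Z$ may depend on unobservables. The *threshold legacy at $s$* is $e_{a,0}(u)=\mathbb I[u\le s_a]$, with all $s_a>0$.

In round $n\ge1$ the institution deploys a classifier $t_n$ and also approves each rejected applicant with probability $\alpha_n\in[0,1]$. The new batch receives weight $\gamma_n\in(0,1]$ in the training data:
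$$e_{a,n}(u)=(1-\gamma_n)e_{a,n-1}(u)+\gamma_n\big(\alpha_n+(1-\alpha_n)\mathbb I[u\le t_{a,n}]\big).\tag{1}$$
We require $\alpha_n>0$ whenever $\gamma_n=1$. The leading case is *accumulation*, $\gamma_n=1/(N_0+n)$, where all records are kept and the legacy has size $N_0$. Define
$$\Gamma_n=\sum_{j\le n}\gamma_j\alpha_j,\qquad\Gamma=\lim_n\Gamma_n,\qquad\bar\alpha_n=(1-\gamma_n)\bar\alpha_{n-1}+\gamma_n\alpha_n,\quad\bar\alpha_0=0.$$
The recorded masses of approved positives, rejected positives and all positives are
$$H_{a,n}(t)=\int_0^te_{a,n},\qquad S_{a,n}(t)=\int_t^1e_{a,n},\qquad w_{a,n}=\int_0^1e_{a,n}.$$

**Definition 1.** A *run* is a sequence $(t_n)$ in which every classifier satisfies equal opportunity on its training data. That is, $\rho_n=H_{a,n-1}(t_{a,n})/w_{a,n-1}$ does not depend on $a$. The run's *inequity of opportunity* is $\epsilon_{a,b}(n)=t_{a,n}-t_{b,n}$. It *perpetuates unfairness* if $\liminf_n\epsilon_{a,b}(n)>0$ for some $a,b$.

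Definition 1 leaves the operating point $\rho_n$ free. We consider two standard ways to choose it. Both assume that $\mu_a(u)=\mathbb P(Y=1\mid U=u,A=a)$ is bounded away from zero.

**The capacity rule.** The classifier approves a fixed fraction $\bar B\in(0,1)$ of applicants:
$$\sum_aB_a(t_{a,n})=\bar B,\qquad B_a(t)=\int_0^t\frac{\pi_a}{\mu_a(u)}\,du.\tag{2}$$
Let $L\ge1$ bound the ratio of any two slopes of the functions $B_a$.

**The loss rule.** The classifier minimizes training loss subject to equal opportunity (Hardt et al., 2016), with a false positive costing $\lambda$ times a false negative. For this rule we also assume that $Z\perp Y\mid U,A$, that $\mu_a$ is $C^1$ with $\mu_a'<0$ on $[0,1]$, and that $\phi_a=1-\lambda(1-\mu_a)/\mu_a$ has a zero $t_a^\circ\in(0,1)$. Thus $t^\circ$ is the unconstrained optimum. The rule is
$$\sum_a\pi_aw_{a,n-1}\phi_a(t_{a,n})=0.\tag{3}$$

Appendix A checks that both rules have solutions. It also shows that (3) gives the loss minimizer, which is unique except on ranks absent from the records. On uncensored data each rule outputs a fair classifier $(t^*,\dots,t^*)$, which we call its *target classifier*.

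In policing, the action that reveals the label is the unfavorable one. Our results on general runs and on the capacity rule apply there with $t_a$ read as the stop rate among innocents.

## 3. Related Work

**Fairness and Censored Data.** The closest work is Kallus & Zhou (2018), whose model and measure of inequity we adopt. Rambachan & Roth (2020) show that prejudiced selection can reverse the bias of a learned score. Blum & Stangl (2020) identify data biases that an equal opportunity constraint undoes. These papers study one round of learning. Valdrighi et al. (2026a) observe that the true positive rate gap among currently approved applicants is always zero. Valdrighi et al. (2026b) show that a step of retraining on approved cases can land far from the full-information step.

**Feedback and Exploration.** Ensign et al. (2018) model runaway policing feedback with Pólya urns. Bechavod et al. (2019), Kilbertus et al. (2020), Yang et al. (2022) and Keswani et al. (2024) design learners that explore and account for the sampling process. Yang et al. also prove that a parametric learner that never explores is biased. We study the ordinary adjustment, which makes no sampling correction. To our knowledge, neither its self-correction nor an exploration threshold for it was previously known.

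**Related Techniques.** Selection above a quantile of earlier selections was studied for one population by Krieger et al. (2007). The condition $\Gamma=\infty$ resembles the step-size condition of stochastic approximation, although here the state is a function and the dynamics need not contract (Prop. 3). The interval count in the proof of Prop. 8 is in the spirit of the eluder argument of Russo & Van Roy (2013).

## 4. Residual Unfairness in the Long Run

**An Illustrative Example: Loan Application.** A lender historically approved the top 90% of creditworthy applicants in group $a$ and the top 70% in group $b$. It starts from these cutoffs, which satisfy equal opportunity on its records. It then accumulates data, holds $b$'s cutoff fixed, and readjusts $a$'s cutoff every round. Equal opportunity reads $t_{a,n+1}/w_{a,n}=0.7/w_{b,n}$, and substituting (1) gives
$$\epsilon_{a,b}(n+1)=\epsilon_{a,b}(n)\Big(1-\frac{\gamma_n\alpha_n}{w_{b,n}}\Big),\qquad 0.7\le w_{b,n}\le1.$$
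With $\alpha_n=n^{-1/2}$ the gap has a positive limit. With $\alpha_n=0.01$ it tends to zero, but it is at least $0.2\,(N_0/(N_0+n))^{1/70}$. Halving it then requires the applicant history to grow by a factor of at least $2^{70}$.

In general all thresholds move, each depends on the whole history, and no such recursion is available. The same series still decides the outcome.

**Theorem 1.** *Consider accumulation with either rule and any $m\ge2$.*

*(i) If $\sum_n\alpha_n/n=\infty$, no run from any legacy perpetuates unfairness. Every capacity run converges to the target classifier. So does every loss run that has a limit or has $\liminf_nt_{b,n}>1/2$ for some $b$.*

*(ii) If $\sum_n\alpha_n/n<\infty$, there is a threshold legacy from which, for all large $N_0$, every run of the rule perpetuates unfairness.*

The propositions below imply Theorem 1 and allow general weights $\gamma_n$.

### 4.1. Self-Correction

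Our positive result tolerates inexact adjustment. Call $(t_n)$ an *approximate run* if there are $q_n\ge0$ and $\delta_n\to0$ such that, for all $a$ and all large $n$,
$$|S_{a,n}(t_{a,n+1})-q_nw_{a,n}|\le\delta_n(q_nw_{a,n}+\bar\alpha_n).\tag{4}$$
This includes every sequence whose recorded true positive rates agree to within $o(\bar\alpha_n)$.

**Proposition 2** (Self-correction). *Let $\Gamma=\infty$, with any legacy.*

*(a) In an approximate run, each $\epsilon_{a,b}(n)$ either tends to zero or takes both signs infinitely often.*

*(b) In an approximate run with $\liminf_nt_{b,n}>1/2$ for some $b$, all inequities tend to zero.*

*(c) A run in which no round lowers all of the rates $t_{a,n}$ converges to a fair classifier.*

The institution does not need to know which records came from exploration. In (a) and (b) it may also change its costs or capacity arbitrarily between rounds. At this level of generality, (b) cannot be improved.

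**Proposition 3** (One half is sharp). *For every $\beta<1/2$ there is a periodic two-group run with $\gamma_n\equiv1$ and constant $\alpha_n>0$ in which all rates exceed $\beta$ and the inequity is never zero.*

The tolerance $o(\bar\alpha_n)$ is also sharp. Keeping an unfair threshold legacy $s$ in force forever produces recorded false negative rates of at most $\bar\alpha_n/\min_as_a$.

### 4.2. Permanent Benefit of the Doubt

Tightening a group's cutoff turns its past approvals into recorded false negatives. Equal opportunity allows this only if the other groups have false negatives to match, and without exploration these become scarce. The quantity that captures this effect is
$$h_{a,n}=H_{a,n-1}(t_{a,n})=\rho_nw_{a,n-1}\le t_{a,n},$$
the share of group $a$'s positives who are both recorded and currently approved.

**Proposition 4** (Conservation of benefit of the doubt). *In a capacity run with $\underline h=\min_ah_{a,1}>0$,*
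$$t_{a,n}\ge h_{a,n}\ge h_{a,1}(1-\Gamma/\underline h)\qquad\text{for all }a,n.$$
*If the legacy is a threshold legacy at a point $s$ satisfying (2), then $\|t_n-s\|_\infty\le Lm\Gamma/\min_as_a$ for all $n$.*

So $\Gamma$ limits the total correction over all time. Under accumulation with $\sum_n\alpha_n/n<\infty$, we have $\Gamma\to0$ as $N_0\to\infty$. A large enough legacy then leaves almost no room for correction.

The phenomenon extends beyond threshold legacies. Kallus & Zhou (2018, Props. 2–5) give conditions under which the first adjusted classifier disadvantages group $b$. If $b$ is also under-recorded, this disadvantage lasts.

**Proposition 5** (Bias in, bias forever). *Consider the capacity rule with two groups. Suppose $e_{a,0}$ is positive on $[0,1)$ and is either nonincreasing or bounded away from zero. Suppose $1>t_{a,1}>t_{b,1}$ and $w_{a,0}>w_{b,0}$, and set*
$$k_1=\min\{t_{a,1}/t_{b,1},\ w_{a,0}/w_{b,0}\}>1.$$
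*There is a constant $C$, independent of $(\alpha_n,\gamma_n)$, such that if $\sup_n\gamma_n\le1/C$ and $C\Gamma\le k_1-1$, then*
$$t_{a,n}/t_{b,n}\ge k_1-C\Gamma\qquad\text{for all }n.$$

The loss rule can tighten all cutoffs together, so Prop. 4 does not apply to it. Near the unconstrained optimum, however, it freezes along a whole hypersurface of classifiers.

**Proposition 6** (Permanence under loss minimization). *There is a constant $C$, depending only on the population and $\lambda$, with the following property. Suppose $\sum_a\pi_as_a\phi_a(s_a)=0$ and $\|s-t^\circ\|_\infty+\Gamma\le1/C$. Then every loss run from the threshold legacy at $s$ has $\|t_n-s\|_\infty\le C\Gamma$ for all $n$.*

One may always take $s=t^\circ$. A lender with a long history of unconstrained loss minimization can therefore impose exact equal opportunity in every later round, explore at rate $n^{-1/2}$, and barely change its classifier.

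### 4.3. The Speed of Correction

For two groups, we can control the inequity at every time without assuming that $\Gamma$ is small. Let $\Pi_n=\prod_{j\le n}(1-\gamma_j\alpha_j)$.

**Proposition 7** (Two-sided rate). *Consider the capacity rule with two groups and a threshold legacy at $s$ satisfying (2), with $s_a>s_b$. If $\alpha_n\le s_b/(2L)$ for all $n$, then with $K=4(1+L)/s_b$,*
$$(s_a-s_b)\,\Pi_n^K\le\epsilon_{a,b}(n+1)\le(s_a-s_b)\,\Pi_n.$$

Every such legacy, of any size, is thus forgotten if and only if $\Gamma=\infty$. Under accumulation with constant exploration rate $\alpha$, the inequity decays as $n^{-\Theta(\alpha)}$.

## 5. Finite Samples and the Cost of Pooling

Sampling noise moves thresholds, so one might hope that it substitutes for exploration. We next show that the dichotomy survives it.

Let the legacy consist of the approved cases among $N_0$ independent applicants, and let one new applicant arrive in each round. Set $N_n=N_0+n$ and $\gamma_n=1/N_n$. Let $\hat S_{a,n}(u)$ count the recorded positives of group $a$ with rank greater than $u$. A *sample run* chooses $t_{n+1}$ from the data through round $n$ so that empirical equal opportunity holds up to rounding: for some $\hat q_n\in[0,1]$,
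$$|\hat S_{a,n}(t_{a,n+1})-\hat q_n\hat S_{a,n}(0)|\le1\qquad\text{for all }a.$$

**Proposition 8** (Finite samples).

*(i) Suppose $\sum_n\alpha_n/n=\infty$ and $\sum_{j\le n}\alpha_j/\log n\to\infty$. Then any sample run is almost surely an approximate run, so Prop. 2(a,b) applies.*

*(ii) Fix a threshold legacy at $s$ satisfying (2). There is a constant $C$, depending only on $s$ and the population, such that any sample run obeying (2) satisfies, with probability at least $1-C/N_0^2$,*
$$\sup_n\|t_n-s\|_\infty\le C(\Gamma+N_0^{-1/5}).$$

These results quantify the cost of ignoring how records were sampled. Exploration can be implemented by marking each applicant with probability $\alpha_n$ and approving everyone who is marked. The marked records are an independent sample from the target population, as in the downsampling baseline of Yang et al. (2022). By Glivenko–Cantelli, adjusting on them alone is asymptotically fair whenever $\sum_n\alpha_n=\infty$. For adjustment on the pooled records, even $n/(\log n)^{1.01}$ explorations in the first $n$ rounds are too few.

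## 6. Conclusion

Repeated equal opportunity adjustment eliminates permanent disadvantage from every legacy exactly when $\sum_n\alpha_n/n$ diverges. Below this threshold, an institution can pass every audit of its own records while preserving the prejudice of data that have become a negligible part of them.

Our results concern a fixed score and do not cover equalized odds, whose derived classifiers generally randomize. For the loss rule we prove permanence only near $t^\circ$. We leave open whether that rule can oscillate when $\Gamma=\infty$ and the condition of Prop. 2(b) fails.

## A. Omitted Proofs

Write $v_{a,n}=1-t_{a,n}$ and
$$\omega_{n,0}=\prod_{i=1}^n(1-\gamma_i),\qquad\omega_{n,j}=\gamma_j(1-\alpha_j)\prod_{i=j+1}^n(1-\gamma_i)\quad(1\le j\le n).$$
Then $\sum_{j=0}^n\omega_{n,j}=1-\bar\alpha_n$, and unrolling (1) gives
$$S_{a,n}(t)=\bar\alpha_n(1-t)+\omega_{n,0}S_{a,0}(t)+\sum_{j=1}^n\omega_{n,j}(t_{a,j}-t)_+.\tag{5}$$
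Also $\bar\alpha_n\le e_{a,n}\le1$, and $\bar\alpha_n>0$ from the first round with $\alpha_n>0$ onward. At $t=t_{a,n}$,
$$\begin{aligned}H_{a,n}(t)&=(1-\gamma_n)H_{a,n-1}(t)+\gamma_nt\ \ge H_{a,n-1}(t),\\S_{a,n}(t)&=(1-\gamma_n)S_{a,n-1}(t)+\gamma_n\alpha_n(1-t).\end{aligned}\tag{6}$$

**The two rules.** The threshold vectors satisfying recorded equal opportunity form a compact set. It maps continuously onto $\rho\in[0,1]$ with boxes as fibers, so it is connected. It contains $(0,\dots,0)$ and $(1,\dots,1)$, so (2) and (3) are solvable by the intermediate value theorem. Interpolating the counts linearly gives the same conclusion for sample runs obeying (2).

Minimizing training loss over classifiers $\hat y_a(u)\in[0,1]$ means maximizing $\sum_a\pi_a\int\hat y_a\phi_ae_a$. If $\hat y$ satisfies recorded equal opportunity and $t$ solves (3), this objective equals
$$\sum_a\pi_a\int\hat y_a(u)\big(\phi_a(u)-\phi_a(t_a)\big)e_a(u)\,du.$$
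Thresholding at $t$ maximizes the integrand pointwise, and does so uniquely almost everywhere on $\{e_a>0\}$.

We will also use the following fact. If the legacy is a threshold legacy at $s$, and $t_1=s$ solves the rule's equation, then it is the only solution. Indeed, equal opportunity forces $t_1=\rho_1s$ or $t_1\ge s$, and both equations are strictly monotone in each coordinate.

### A.1. Self-Correction

**Lemma 9.** *In an approximate run with $\Gamma=\infty$, if $\liminf_nw_{a,n}/w_{b,n}\ge y$ for some $y\in[0,\infty)$, then $\liminf_n(v_{a,n}-yv_{b,n})\ge0$.*

*Proof.* The case $y=0$ is trivial. Fix $0<k<y$ and $\beta>0$. By (4), there is $n_0$ such that for $n\ge n_0$ we have $\bar\alpha_n>0$ and
$$S_{a,n}(t_{a,n+1})\ge kS_{b,n}(t_{b,n+1})-\beta\bar\alpha_n.$$
Put $d_0=k$ and $d_j=kv_{b,j}-v_{a,j}\le k$ for $j\ge1$. For $1\le j\le n$,
$$(t_{a,j}-t_{a,n+1})_+\le k(t_{b,j}-t_{b,n+1})_++(d_j-d_{n+1})_+.$$
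For the legacy term, $S_{a,0}(t_{a,n+1})\le v_{a,n+1}\le d_0-d_{n+1}$. Substituting these bounds into (5) gives
$$\bar\alpha_n(d_{n+1}-\beta)\le\sum_{j=0}^n\omega_{n,j}(d_j-d_{n+1})_+.\tag{7}$$

Let $\ell_j=k$ for $j\le n_0+1$ and $\ell_{n+1}=(1-\gamma_n\alpha_n)\ell_n$ for $n>n_0$. Then $\sum_j\omega_{n,j}\ell_j\le\ell_{n+1}$ for $n\ge n_0$. This is immediate at $n_0$, and inductively the sum is at most $(1-\gamma_n)\ell_n+\gamma_n(1-\alpha_n)\ell_n=\ell_{n+1}$.

We claim that $d_j\le\beta+\ell_j$ for all $j$. This holds for $j\le n_0+1$. If it first failed at $n+1$, the left side of (7) would exceed $\bar\alpha_n\ell_{n+1}$. The right side would be at most
$$\sum_j\omega_{n,j}(\ell_j-\ell_{n+1})\le\ell_{n+1}-(1-\bar\alpha_n)\ell_{n+1}=\bar\alpha_n\ell_{n+1},$$
a contradiction. Since $\Gamma=\infty$, we have $\ell_n\to0$. Now let $\beta\downarrow0$ and $k\uparrow y$. □

*Proof of Prop. 2.* (a) By symmetry, suppose $t_{a,n}\ge t_{b,n}$ for all $n>n_0$. With $P_n=\prod_{i=n_0+1}^n(1-\gamma_i)$,
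$$w_{a,n}-w_{b,n}\ge-P_n,\qquad w_{b,n}\ge\bar\alpha_n\ge(\Gamma_n-\Gamma_{n_0})P_n.$$
Hence $\liminf w_{a,n}/w_{b,n}\ge1$. Lemma 9 gives $\limsup\epsilon_{a,b}(n)\le0$, so the inequity tends to zero.

(b) Since $\sum\gamma_n=\infty$, we have $\omega_{n,j}\to0$ for each fixed $j$. By (5),
$$1-w_{a,n}=\sum_{j=1}^n\omega_{n,j}v_{a,j}+o(1).\tag{8}$$
Thus $\liminf w_{b,n}>1/2$, and $\kappa=\limsup(1-w_{b,n})/w_{b,n}<1$.

Fix $a$, and let $y_-\le y_+\le2$ be the lower and upper limits of $w_{a,n}/w_{b,n}$. Applying Lemma 9 to $(a,b)$ and to $(b,a)$ gives
$$y_-v_{b,n}-o(1)\le v_{a,n}\le y_+v_{b,n}+o(1).\tag{9}$$
By (8), the same inequalities hold with $1-w$ in place of $v$. Let $D=\max(y_+-1,1-y_-)=\limsup|w_{a,n}/w_{b,n}-1|$. Then
$$|w_{a,n}-w_{b,n}|\le D(1-w_{b,n})+o(1).$$
Dividing by $w_{b,n}$ gives $D\le\kappa D$. So $D=0$, and (9) gives $\epsilon_{a,b}(n)\to0$.

(c) Consider only rounds with $\bar\alpha_{n-1}>0$. If $\rho_n=0$ in all of them, then $t_n=0$ and we are done. Otherwise start from a round with $\rho_n>0$, and define
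$$G_n=\frac{1-\rho_n}{\bar\alpha_{n-1}\rho_n},\qquad g_{a,n}(t)=\frac{S_{a,n}(t)/\bar\alpha_n}{H_{a,n}(t)}.$$
The function $g_{a,n}$ is decreasing, and $g_{a,n}(t_{a,n+1})=G_{n+1}$.

At $t=t_{a,n}$, (6) shows that $S_{a,n}(t)/\bar\alpha_n$ is a convex combination of $S_{a,n-1}(t)/\bar\alpha_{n-1}$ and $1-t$. The first of these is the larger, and $H_{a,n}(t)\ge H_{a,n-1}(t)$. Hence $g_{a,n}(t_{a,n})\le G_n$ for every $a$. Some group's rate does not fall, so $\rho_{n+1}>0$ and $G_{n+1}\le G_n$.

If $t_{a,n+1}>t_{a,n}$, then $e_{a,n}\ge\bar\alpha_n$ and $H_{a,n}\le1$ give
$$t_{a,n+1}-t_{a,n}\le g_{a,n}(t_{a,n})-g_{a,n}(t_{a,n+1})\le G_n-G_{n+1}.$$
Each bounded sequence $(t_{a,n})$ therefore has finite upward variation and converges. By (a), the limits agree. □

*Proof of Prop. 3.* Choose $p<1/2$ with $p>0$ and $p^2/(1-p)>\beta$. Let $x(t)=\alpha+(1-\alpha)t$ and $l=p\,x(p)/x(r)$. Consider the equation in $r$
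$$(1-p)\,x(l)=(1-r)\,x(p).$$
At $\alpha=0$ it is equivalent to $p(1-p)=r(1-r)$, and the difference of its two sides changes sign at $r=1-p$. For small $\alpha>0$ it therefore has a root near $1-p$, and then $\beta<l<p<r<1$.

On the records produced by $(p,l)$, the classifier $(p,r)$ has false negative rates $\alpha(1-p)/x(p)$ and $\alpha(1-r)/x(l)$, which agree. On the records produced by $(p,r)$, the classifier $(l,p)$ has true positive rates $l/x(p)$ and $p/x(r)$, which also agree. By symmetry,
$$(p,l)\to(p,r)\to(l,p)\to(r,p)\to(p,l)$$
is a run whose legacy is the batch produced by $(r,p)$. □

### A.2. Permanence

**Lemma 10.** *Let $h_a=\rho w_a>0$ and $h'_a=\rho'w'_a$, where $\rho,\rho'\in[0,1]$ and $w_a'>0$. Let $\gamma\in(0,1]$ and $\xi,\xi'\ge0$. Suppose that $w'_a\ge(1-\gamma)w_a+\gamma h_a-\xi'$ for every $a$, and that for some $b$,*
$$h'_b\ge h_b-\xi,\qquad w'_b-h'_b\le(1-\gamma)(w_b-h_b)+\xi.$$
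*Then $h'_a\ge h_a\big(1-(\xi+\xi')/\min_ch_c\big)$ for every $a$.*

*Proof.* We may assume $\xi+\xi'<\min_ch_c$. Put $z=1+(1-\gamma)(1-\rho)/\rho$. The conditions on $b$ give $\rho'\ge(1-\xi/h_b)/z$. The other condition gives $w'_a\ge zh_a-\xi'\ge zh_a(1-\xi'/h_a)$. Multiply the two bounds. □

Suppose the lemma applies in rounds $1,\dots,n$, and the errors $\xi+\xi'$ sum to $\Xi_n$. With $\underline h=\min_ah_{a,1}$, induction gives
$$h_{a,n+1}\ge h_{a,1}(1-\Xi_n/\underline h).\tag{10}$$
Indeed, this is trivial if $\Xi_n\ge\underline h$. Otherwise $\min_ch_{c,n}\ge\underline h-\Xi_{n-1}$, so the factor in round $n$ is at least $(\underline h-\Xi_n)/(\underline h-\Xi_{n-1})$.

For a run, let $D_n=\min_a(t_{a,n}-t_{a,n+1})_+$. Since $H_{a,n}$ and $S_{a,n}$ are monotone and 1-Lipschitz, (6) verifies the hypotheses of Lemma 10 with $b$ attaining this minimum and
$$\xi'=0,\qquad\xi=\xi_n:=\gamma_n\alpha_n+D_n.\tag{11}$$

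*Proof of Prop. 4.* Equation (2) forces $D_n=0$, so (10) gives the first claim. For the threshold legacy, $t_{a,1}=h_{a,1}=s_a$. No rate can then fall more than $\Gamma/\min_as_a$ below its initial value. By (2), none can rise more than $L(m-1)$ times this amount. □

*Proof of Prop. 5.* For some $c_0\in(0,1]$, we have $e_{a,0}(u)\ge c_0e_{a,0}(u')$ whenever $u\le u'$. The update (1) preserves this property. Also $e_{a,0}\ge c_1>0$ on $[0,t_{a,1}]$, and $\rho_1>0$. For $C$ large enough, Prop. 4 shows that all the quantities $h$, $t$ and $w$ are at least $\eta=\underline h/2$.

Let $k_n=k_1-C\Gamma_{n-1}\ge1$. We prove by induction that $t_{a,n}/t_{b,n}\ge k_n$ and $w_{a,n-1}/w_{b,n-1}\ge k_n$. Assume this through round $n$, and drop the index $n$ from $t,h,\rho,\gamma,\alpha$.

Let $p$ be the point satisfying (2) with $p_a=k_np_b$. Then $t_{a,j}\ge p_a$ and $t_{b,j}\le p_b$ for all $j\le n$. With $x=t_a-p_a$, we have $p_b\le t_b+Lx$. Put
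$$o=(1-\gamma)(1-\rho)/\rho,\qquad Q=1-\gamma+\gamma t_b/h_b\ge1.$$

Let tildes denote the round-$n$ data with that round's exploration records removed. On $[p_a,t_a]$ we have $e_{a,n-1}\ge c_0S_{a,n-1}(t_a)$. Therefore
$$\tilde S_a(p_a)\ge oh_a(1+c_0x),\qquad\tilde S_b(p_b)\le oh_b,\qquad\tilde H_b(p_b)\ge Qh_b.$$
Since $h_a/h_b\ge k_n$, we have $p_a/h_a\le p_b/h_b$. Provided $\gamma\le c_0\eta/L$, this gives
$$\tilde H_a(p_a)\le(1-\gamma)h_a+\gamma p_a\le h_a(Q+\gamma Lx/\eta)\le Qh_a(1+c_0x).$$
On these data, the false negative rate of $p$ is thus at least as large in group $a$ as in group $b$.

Restoring the exploration records cannot lower the rate in $a$, and raises the rate in $b$ by at most $\gamma\alpha/\eta$. If $t_{a,n+1}<p_a$, then $t_{b,n+1}>p_b$. Because $e_{a,n}\ge c_1$ on $[0,p_a]$, equal opportunity then forces $c_1(p_a-t_{a,n+1})\le\gamma\alpha/\eta$. In every case, using (2) and (1),
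$$\frac{t_{a,n+1}}{t_{b,n+1}}\ge k_n-\frac{1+k_1L}{c_1\eta^2}\gamma\alpha,\qquad\frac{w_{a,n}}{w_{b,n}}\ge k_n-\frac{k_1}{\eta}\gamma\alpha.$$
For $C$ large enough, both are at least $k_{n+1}$. □

*Proof of Prop. 6.* Constants depend only on the population and $\lambda$. Let $r=\|s-t^\circ\|_\infty$, and take $r$ small enough that $\sigma=\min_as_a\ge\frac12\min_at_a^\circ$. We have $t_1=h_1=s$. Let $\Xi_n=\sum_{j\le n}\xi_j$, with $\xi_j$ as in (11). Multiplying (3) by $\rho_j$ gives
$$\sum_a\pi_ah_{a,j}\phi_a(t_{a,j})=0.\tag{12}$$

First suppose $\Xi_{j-1}\le\sigma/2$. By (10),
$$t_{a,j}\ge h_{a,j}\ge\max\{\sigma/2,\ s_a-\Xi_{j-1}/\sigma\}.$$
Let $M=\max_a(t_{a,j}-s_a)_+$. By (12) and the assumption on $s$,
$$\sum_a\pi_ah_{a,j}\big(\phi_a(s_a)-\phi_a(t_{a,j})\big)=\sum_a\pi_a(h_{a,j}-s_a)\phi_a(s_a).$$
The left side is at least $cM-C\Xi_{j-1}$, and the right side is at most $Cr(M+\Xi_{j-1})$. For small $r$ we conclude that
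$$\|t_j-s\|_\infty\le C_1\Xi_{j-1},\qquad\|h_j-s\|_\infty\le C_1\Xi_{j-1}.\tag{13}$$

It remains to prove $\Xi_n\le2\Gamma$ by induction. Assume $\Xi_{n-1}\le2\Gamma$. By (13), $\|t_j-t^\circ\|_\infty\le r':=r+2C_1\Gamma$ for $j\le n$. By (3), some group has $t_{a,n+1}\ge t_a^\circ$, so $D_n\le r'$. Hence $\Xi_n\le3\Gamma+r'\le\sigma/2$, and the preceding paragraph also applies to $j=n+1$.

For $j\le n$, (12) gives
$$\sum_a\pi_ah_{a,j+1}\big(\phi_a(t_{a,j+1})-\phi_a(t_{a,j})\big)=\sum_a\pi_a(h_{a,j}-h_{a,j+1})\phi_a(t_{a,j}).$$
If $D_j>0$, the left side is at least $cD_j$. Therefore
$$D_j\le Cr'\sum_a|h_{a,j+1}-h_{a,j}|.$$
By Lemma 10, $h_{a,j}-h_{a,j+1}\le2\xi_j/\sigma$. Total variation equals net change plus twice the downward variation, so by (13),
$$\sum_{j\le n}|h_{a,j+1}-h_{a,j}|\le(C_1+4/\sigma)\,\Xi_n.$$
Thus $\sum_{j\le n}D_j\le Cr'\Xi_n\le\Xi_n/2$ when $r+\Gamma$ is small. It follows that $\Xi_n\le\Gamma+\Xi_n/2$, as required. □

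*Proof of Theorem 1.* Under accumulation, $\Gamma=\infty$ exactly when $\sum\alpha_n/n=\infty$.

(i) Prop. 2(a) rules out perpetuation, and Prop. 2(c) handles the capacity rule. For the stated loss runs, Prop. 2(a) or (b) shows that all inequities vanish. Then $w_{a,n}-w_{b,n}\to0$ by (8). In each round some group has $t_{a,n}\ge t_a^\circ$, so all $t_{a,n}$ and $w_{a,n}$ are eventually bounded away from zero. Dividing (3) by $w_{1,n-1}$ gives $\sum_a\pi_a\phi_a(t_{1,n})\to0$, and hence $t_{1,n}\to t^*$.

(ii) By dominated convergence, $\Gamma\to0$ as $N_0\to\infty$. For the capacity rule, apply Prop. 4 to any positive $s$ that satisfies (2) and has unequal coordinates. For the loss rule, the function $s\mapsto\sum_a\pi_as_a\phi_a(s_a)$ vanishes at $t^\circ$ and has negative partial derivatives there. Near $t^\circ$, its zero set is a hypersurface meeting the diagonal at most once. Apply Prop. 6 to a nearby point of this set off the diagonal. □

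### A.3. The Speed of Correction

*Proof of Prop. 7.* Put $t_0=t_1=s$ and $g_j=t_{a,j}-t_{b,j}$. The legacy term in (5) now has the same form as the others. Assume the bounds hold for $g_1,\dots,g_n$. If $\bar\alpha_n=0$, then $e_{\cdot,n}=e_{\cdot,0}$ and $t_{n+1}=s$, so assume $\bar\alpha_n>0$.

For the upper bound, the induction hypothesis gives $w_{a,n}\ge w_{b,n}$, so $S_{a,n}(t_{a,n+1})\ge S_{b,n}(t_{b,n+1})$. Thus (7) holds with $k=1$, $\beta=0$ and $d_j=g_j$, including $j=0$. The induction step following (7), with $n_0=0$ and $\ell_0=\ell_1=g_0$, gives $g_{n+1}\le g_0\Pi_n$.

For the lower bound, redefine $\ell_0=g_0$ and $\ell_{j+1}=g_0\Pi_j^K$. Let $\Lambda_n=\sum_{j=0}^n\omega_{n,j}(\ell_j-\ell_{n+1})$. Then $\Lambda_0=0$ and
$$\Lambda_n=(1-\gamma_n)\Lambda_{n-1}+(1-\bar\alpha_n)(\ell_n-\ell_{n+1}).$$
Since $\bar\alpha_n\le1/2$ and $\ell_n-\ell_{n+1}\ge K\gamma_n\alpha_n\ell_{n+1}$, induction gives $\Lambda_n\ge K\bar\alpha_n\ell_{n+1}/2$.

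Let $p$ satisfy (2) with $p_a-p_b=\ell_{n+1}$. For $0\le j\le n$ we have $t_{a,j}\ge p_a$ and $s_b\le t_{b,j}\le p_b$. Set
$$P=\sum_{j=0}^n\omega_{n,j}(t_{a,j}-p_a),\qquad Q=\sum_{j=0}^n\omega_{n,j}(p_b-t_{b,j})\le LP.$$
From $(1+L)P\ge P+Q\ge\Lambda_n$ we obtain $s_bP/2\ge\bar\alpha_n\ell_{n+1}$. From $\bar\alpha_n\le s_b/(2L)$ we obtain $s_bP/2\ge\bar\alpha_nQ$. At the classifier $p$, the round-$n$ masses are
$$H_a=p_a,\quad S_a=\bar\alpha_n(1-p_a)+P,\quad H_b=p_b-Q\ge s_b,\quad S_b=\bar\alpha_n(1-p_b).$$
Hence
$$S_aH_b-S_bH_a=PH_b-\bar\alpha_n\big(\ell_{n+1}+(1-p_a)Q\big)\ge0.$$
So at $p$, group $a$'s recorded false negative rate is at least group $b$'s. Moving along (2) to $t_a<p_a$ strictly raises the former and cannot raise the latter. Therefore $t_{a,n+1}\ge p_a$, which gives $g_{n+1}\ge\ell_{n+1}$. □

### A.4. Finite Samples

*Proof of Prop. 8.* Define $e_{a,n}$ by (1) from the realized thresholds. The count $\hat S_{a,n}(u)$ is a sum of $N=N_n$ indicators whose conditional means add up to $V(u)=\pi_aNS_{a,n}(u)$.

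We use the inequality of Freedman (1975). A martingale $M$ that starts at zero, with increments bounded by 1 in absolute value and predictable variance $W$, satisfies
$$\mathbb P(|M_N|\ge x,\ W_N\le v)\le2e^{-x^2/(2v+2x)}.$$
Here $W_N\le V(u)\le N$. Take $x=C(\sqrt{v\log N}+\log N)$, and take a union bound over groups, $v\in[N]$ and $u\in\{0,1/N,\dots,1\}$. Both $\hat S$ and $V$ are monotone, and $V$ changes by at most 1 between grid points. Thus, with probability at least $1-CN^{-3}$,
$$|\hat S_{a,n}(u)-V(u)|\le C\big(\sqrt{V(u)\log N}+\log N\big)\qquad\text{for all }a,u.\tag{14}$$
Consequently (14) holds almost surely for all large $n$, and it holds for all $n\ge0$ with probability at least $1-C/N_0^2$.

(i) Let $E_n=\sum_{j\le n}\alpha_j=N_n\bar\alpha_n$ and $\theta_n=\sqrt{\log N_n/E_n}\to0$. For large $n$, the error in (14) is at most $C\theta_n(V(u)+E_n)$. Since $V(0)\ge\pi_aE_n$, we have $\hat S_{a,n}(0)=(1+O(\theta_n))V(0)$. At $t=t_{a,n+1}$, the definition of a sample run then gives
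$$|V(t)-\hat q_nV(0)|\le1+C\theta_n\big(V(t)+\hat q_nV(0)+E_n\big).$$
Absorb the $V(t)$ term on the right, note that $1\le\theta_nE_n$ eventually, and divide by $\pi_aN_n$. This yields (4) with $q_n=\hat q_n$ and $\delta_n=O(\theta_n)$.

(ii) Work on the event that (14) holds for all $n$. We may assume $\Gamma+N_0^{-1/5}$ is small, since otherwise the claim is trivial. Let $\tau_n$ be an exact solution of the capacity rule for $e_{\cdot,n-1}$. Define $\rho_n$ and $h_{a,n}$ using $\tau_n$, so that $h_1=\tau_1=s$. Let $\sigma=\min_as_a$, and assume inductively that $h_{a,j}\ge\sigma/2$ for all $a$ and all $j\le n$.

For such $j$ we have $w_{a,j-1}\ge\sigma/2$. By (14), every $S_{a,j-1}(t_{a,j})/w_{a,j-1}$ is within $CN_j^{-2/5}$ of $\hat q_{j-1}$. Both $t_j$ and $\tau_j$ satisfy (2), so some group has $t_{a,j}\ge\tau_{a,j}$ and some group has $t_{a,j}\le\tau_{a,j}$. Hence $1-\rho_j$ is also that close to $\hat q_{j-1}$, and
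$$|H_{a,j-1}(t_{a,j})-h_{a,j}|\le\zeta_j:=CN_j^{-2/5}.\tag{15}$$
In particular, $t_{a,j}\ge h_{a,j}-\zeta_j$.

The two thresholds can still be far apart where records are sparse. However, each overshoot adds records to that region. Let $I_{a,j}=(\tau_{a,j},t_{a,j}]$, possibly empty, and let $c_j(u)$ count the intervals $I_{a,1},\dots,I_{a,j}$ containing $u$. Then $c_j\le N_je_{a,j}$, so (15) gives $\int_{I_{a,j}}c_{j-1}\le N_j\zeta_j$. By Cauchy–Schwarz, for $j\le n$,
$$\Big(\sum_{i\le j}|I_{a,i}|\Big)^2\le\int_0^1c_j^2=\sum_{i\le j}\int_{I_{a,i}}(2c_{i-1}+1)\le CN_j^{8/5}.$$
Summation by parts now gives $\sum_{j\le n}|I_{a,j}|/N_j\le CN_0^{-1/5}$.

Evaluated at $\tau_{a,j}$, batch $j$ has approved mass at least $\min(t_{a,j},\tau_{a,j})\ge h_{a,j}-\zeta_j$ and rejected mass at most $\alpha_j+|I_{a,j}|$. Some group has $\tau_{b,j+1}\ge\tau_{b,j}$. So Lemma 10 applies in round $j$ with
$$\xi'=\gamma_j\zeta_j,\qquad\xi=\gamma_j\Big(\alpha_j+\zeta_j+\sum_a|I_{a,j}|\Big).$$
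These errors sum to $\Xi_n\le\Gamma+CN_0^{-1/5}\le\sigma/2$. By (10), $h_{a,n+1}\ge s_a(1-\Xi_n/\sigma)\ge\sigma/2$, which closes the induction.

Together with (15), this gives $t_{a,n}\ge s_a-C(\Gamma+N_0^{-1/5})$ for all $a$ and $n$. The matching upper bound follows from (2). □
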